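# Finer Frames and the Price of Ideal Circumstances

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A causal process may look badly behaved only because it has been described too coarsely. This thought matters for the theory of Spohn (1990). He shows that three intuitions about causation conflict: that it is transitive, that causal chains are Markovian, and that causes are positively relevant to their effects. He adopts the first and recovers the others under special hypotheses. Chains must be *strict*, that is, have no direct bypass. Circumstances must be *ideal*, so that whatever matters to a direct causal relation is itself directly relevant to the effect. And for positive relevance, a *single* chain must lead from cause to effect.

Spohn leaves open whether a failure of ideal circumstances can always be explained away by a finer analysis. The same may be asked of the other hypotheses. If a few interpolated variables always secured them, his theorems would in effect be general. I shall determine how far they can be extended in this way.

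Start with $n$ binary variables. Call a finer frame *conservative* if it preserves their probabilities, including those obtained by intervening on them. The results are these.

1. Every space has a conservative refinement that is strict in all worlds and has only $20n$ new variables. Linear growth is unavoidable. Strictness in all worlds already secures both the Markovian intuition and the positive relevance of every cause in a suitably reduced frame.
2. Circumstances can always be made ideal as well, which answers Spohn's question. But conservatively securing both properties in all worlds takes, in the worst case,
$$\Big(\frac12+o(1)\Big)\frac{n^2}{\log n}$$
new variables. Logarithms are to base 2.
3. It does not help much to be content with some of the worlds. For suitable spaces, a conservative refinement with at most $n^2/(50\log n)$ new variables produces a strict and ideal world with only exponentially small probability when the old variables are set by fair coins.
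4. Single chains cannot always be secured in all worlds, however many variables are conservatively added.

Section 2 fixes the framework, and Section 3 introduces refinements. Section 4 gives the linear construction. Sections 5 and 6 contain the two main lower bounds, and Section 7 treats single chains.

Two restrictions apply throughout. All variables, old and new, are binary and linearly ordered in time, and all worlds have positive probability. And I ask only which finer descriptions exist mathematically, not whether nature supplies the additional variables.

## 2 Links, Chains, and Circumstances

A *space* is a finite, linearly ordered set of variables with values 0 and 1, together with a strictly positive probability measure $P$ on the *worlds*, the assignments of values to all variables. Let $p_j(\omega)$ be the probability that $j$ takes the value 1, given the values of all earlier variables in $\omega$. Any such functions with values in $(0,1)$ determine a space. The world $\omega^i$ is $\omega$ with the value of $i$ reversed. I refer to Spohn's theorems as S6, S11, and so on.

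**Definition 1:** There is a *link* from $i$ to $j$ in $\omega$ iff $p_j(\omega)\ne p_j(\omega^i)$. Its *strength* is $|p_j(\omega)-p_j(\omega^i)|$. Then $i$ is a *parent* of $j$, and $j$ a *child* of $i$. The set of parents of $j$ in $\omega$ is $R_\omega(j)$. A *chain* is a path of one or more links. Its first member is an *ancestor* of its last, and its last a *descendant* of its first. A chain is *causal* iff, for each of its links from $i$ to $j$, the actual value of $j$ is more probable given the past in $\omega$ than given the past in $\omega^i$.

Links are Spohn's relations of direct causal relevance. In his theory one fact causes another iff a causal chain joins them.

**Definition 2:** A world $\omega$ is

(a) *strict* iff no link in $\omega$ is accompanied by a longer chain with the same ends;

(b) *ideal* iff, for all $i<j$ and each value of $i$, the function $p_j$ is constant on the worlds that give $i$ this value and agree with $\omega$ on $R_\omega(j)-\{i\}$;

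(c) *single-track* iff no two chains in $\omega$ have the same ends.

A space has one of these properties iff all its worlds do.

By S11, a space is strict iff, in every world $\omega$, every chain has Spohn's $\omega$-Markov property. By S6, clause (b) expresses the identity of actual and ideal circumstances for all pairs of variables. S12 assumes this identity for the links of a chain, and S16 assumes it for all pairs in an interval. Clause (c) comes from S17, which confines S16, the final theorem on positive relevance, to chains without a rival.

Strictness says equivalently that no parent of a variable is an ancestor of another of its parents. It also says equivalently that no child of a variable is an ancestor of another of its children. The lower bounds use this immediate consequence:

(F) In a strict world, if $v$ is a descendant of a descendant of $s$, then no parent of $v$ is $s$ or an ancestor of $s$.

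Links vary with the world, and care is needed in passing between worlds.¹ Ideal circumstances limit this variation. Call the set of worlds agreeing with $\omega$ on $R_\omega(j)$ the *cell* of $j$ at $\omega$.

**Theorem 1:**

(a) If $\omega$ is ideal, then $p_j$ and the set of parents of $j$ are constant on the cell of $j$ at $\omega$. Hence two ideal worlds that agree on the common parents of $j$ give $j$ the same parents and the same $p_j$.

(b) A space is ideal iff all its worlds have the same links.

*Proof:* (a) Let $R=R_\omega(j)$ and let $Z$ be the cell. The claim is trivial if $j$ is the first variable. Otherwise, if $R$ is empty, choose $i<j$. Then $p_j$ depends at most on $i$, and it is constant because $i\notin R$.

If $R$ is non-empty, then for each $i\in R$ the function $p_j$ is constant on $Z$ and on $Z^i=\{\upsilon^i:\upsilon\in Z\}$, and the two constants differ. So the parents are $R$ throughout $Z$. For the last assertion, note that the two cells intersect.

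(b) Suppose the space is ideal and $i\in R=R_\omega(j)$. Since $p_j$ is constant on $Z^i$, we have $R_{\omega^i}(j)\subseteq R$. As $i$ is also a parent in $\omega^i$, symmetry gives equality. Thus all worlds differing from $\omega$ only within $R$ have the parent set $R$, and their cells cover the space. Conversely, if the parent set is always $R$, then $p_j$ depends on $R$ alone. ∎

We also need an elementary auxiliary fact.

**Theorem 2:** Suppose that at each point of a Boolean cube there is at most one coordinate whose reversal changes the real function $f$. Then $f$ depends on at most one coordinate.

*Proof:* Let $f(u)\ne f(u^k)$. For $l\ne k$ we have $f(u^l)=f(u)$ and $f((u^k)^l)=f(u^k)$. So $k$ produces the same pair of values at $u^l$. Repeating this step reaches the whole cube. ∎

This yields a reason for studying strictness by itself. Spohn's positive relevance theorems give a product formula for single chains. If only the sign is wanted, the hypothesis of S11 suffices.²

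**Theorem 3:** Let $i_1,\dots,i_m$ be a causal chain in a world $\omega$ of a strict space. Let $A_r$ be the fact that $i_r$ has its value in $\omega$. Let $C$ be the fact that all variables before $i_m$ and off the chain have their values in $\omega$. Then
$$P(A_m\mid A_1\cap C)>P(A_m\mid \bar A_1\cap C).$$

*Proof:* Discard the variables after $i_m$. I claim that, within $C$, each $p_v$ depends on at most one member of the chain, and that all links of the chain are present throughout $C$.

Proceed in temporal order. The part of the chain before $v$ is present throughout $C$. By strictness, $v$ therefore has at most one parent on the chain in each world of $C$, and Theorem 2 applies. If $v=i_{r+1}$, the one coordinate must be $i_r$, which is a parent in $\omega$. So this link too is present throughout $C$.

Now factor $P$ on $C$ in temporal order. The $2\times2$ matrix of the joint probabilities of $C$ with the values of $i_1$ and $i_m$ has the form
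$$G_1T_1G_2T_2\cdots G_{m-1}T_{m-1}.$$
Here each $G_r$ is a positive diagonal matrix, and $T_r$ is the transition matrix from $i_r$ to $i_{r+1}$. List the actual values first. Since the chain is causal, each $T_r$ has positive determinant. So has the product, which is the asserted inequality. ∎

Thus, in a strict space, a cause becomes a direct cause once the intermediate members of any one of its causal chains are deleted. This is the necessity half of Spohn's condition (P3).

## 3 Refinements

Let the old variables be $1,\dots,n$, with worlds $x$ and conditional probabilities $p_t(x)$. A *refinement* is a space that contains these variables in the same order and has the same marginal distribution on them. I write $q_v$ for its conditional probabilities.

Agreement of the marginals is too little to ask. It would allow all the old causal relations to be replaced by hidden common causes, whereas a finer analysis should show how they are mediated. So let $\mu_x$ be the distribution obtained by setting the old variables to $x$ and letting each new variable $v$ in turn take the value 1 with probability $q_v$. Write $E_x$ for its expectation.

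**Definition 3:** A refinement is *conservative* iff, for all $x$ and all non-empty sets $T$ of old variables,
$$E_x\prod_{t\in T}\big(q_t-p_t(x)\big)=0.\tag{1}$$
It is *$\delta$-accurate* iff $|E_xq_t-p_t(x)|\le\delta$ for all $x$ and $t$.

To understand (1), set only the old variables outside $T$ as in $x$. The probability that those in $T$ then also come out as in $x$ is the $E_x$-expectation of a product with factors $q_t$ or $1-q_t$. Expand each factor about its coarse counterpart. This shows that equations (1) hold iff all these probabilities agree with those of the old space. In particular, (1) implies that the marginal is right.³

Accuracy demands much less, namely that each old variable respond roughly as before when its old predecessors are set. All my constructions are conservative, while the lower bounds use only accuracy.

A *coin* is a fair variable without parents. An *$\varepsilon$-copy* of a quantity takes that quantity's value with probability $1-\varepsilon$, given any past. The first tool is simple.

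**Theorem 4:** Suppose that $q_v$ depends only on the set $R$ in a conservative refinement. One can insert a coin whose only child is $v$, and alter $q_v$, so that the parents of $v$ in every world are exactly $R$ and this coin. The refinement remains conservative.

*Proof:* Write the coin's value as $\sigma=\pm1$. Replace $q_v(u)$ by $q_v(u)+\sigma\eta(u)$, where $u$ ranges over assignments to $R$. Choose the numbers $\eta(u)$ small and outside finitely many hyperplanes, so that all resulting values are distinct and lie in $(0,1)$. Under any intervention on old variables, averaging over the coin restores the previous distribution. ∎

Spohn's question concerns a fact that is not directly relevant to an effect but matters to the influence of another fact on it. Its variable is then a parent of the effect in some other world. He asks whether it can always be made indirectly relevant. It can.

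**Theorem 5:** Every space has a strict and ideal conservative refinement, with at most $n(n+1)/2$ new variables, in which the following holds in every world. There are no links between old variables. And a chain whose intermediate members are all new leads from an old $k$ to an old $t$ iff $k$ was a parent of $t$ in some old world.

*Proof:* Just before each $t$, insert an $\varepsilon$-copy of each such $k$, for the use of $t$ alone. Choose $q_t$ as a function of these copies so that $E_xq_t=p_t(x)$. This is a square linear system whose matrix tends to the identity as $\varepsilon\to0$. So for small $\varepsilon$ its solution lies in $(0,1)$. The $q_t$ are independent under $\mu_x$, which gives (1).

Apply Theorem 4 to each old variable. The links are now the same in all worlds. Each copy has one parent, and each parent of an old variable has only that variable as a child. So the refinement is strict. ∎

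To be more economical, several old variables must share their mediators. Strict positivity then creates a difficulty, since the errors of a shared mediator are hidden common causes. The next auxiliary theorem cancels their effect exactly.

**Theorem 6:** Divide the old variables into consecutive blocks. Suppose new variables have been inserted, with conditional probabilities depending on a parameter $\varepsilon$, and that they include coins $\sigma_1,\dots,\sigma_n$. For each $t$, let a *report* $Y_t$ be a function of the new variables before $t$. Its value is either $\bot$ or a list of purported values for $x_1,\dots,x_{t-1}$ and for the coins $\sigma_r$ with $r\le t$ in the block of $t$. Assume that, under each $\mu_x$,

(a) the families of reports belonging to different blocks are independent;

(b) each report is correct with probability tending to 1 as $\varepsilon\to0$.

Then for small $\varepsilon$ one can choose each $q_t$ as a function of $Y_t$ so as to obtain a conservative refinement.

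*Proof:* By (a), it suffices to satisfy (1) for sets within one block. Write coin values as $\pm1$. Fix $\eta>0$ smaller than all $p_t(x)$ and $1-p_t(x)$, and fix any $q_t(\bot)\in(0,1)$. For a report $(y,\tau)$ put
$$q_t(y,\tau)=\eta\tau_t+h_t(y,\tau_{<t}).$$
We choose the $h_t$ successively, in such a way that $h_t(y,\tau_{<t})\to p_t(y)$ as $\varepsilon\to0$.

Consider the equations (1) with $T=S\cup\{t\}$, where $S$ is a set of predecessors of $t$ in its block. There is one equation for each $S$ and each $x_{<t}$. The equations are affine in the values of $h_t$, and there are exactly as many of these values as equations.

By (b) and the choice of the earlier $h_r$, the coefficients converge to those of the system
$$\eta^{|S|}\,E\Big[\big(h_t(x_{<t},\sigma_{<t})-p_t(x)\big)\prod_{r\in S}\sigma_r\Big]=0,$$
where the expectation is over independent fair coins. The products $\prod_{r\in S}\sigma_r$ form an orthogonal basis. So the limiting system is nonsingular, with solution $h_t=p_t$. For small $\varepsilon$ the actual system therefore has a solution converging to this one, and the resulting $q_t$ lies in $(0,1)$. ∎

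## 4 Strictness Alone

The obvious way to avoid a bypass is to give each reader of a fact its own copy. But strictness is a condition on one world at a time. Many successive readers may consult the same variable, provided that in each world it makes a difference to only one of them. The following code arranges this.⁴

**Theorem 7:** Let $\Sigma$ have four letters, and let $Z_t=\{0,1\}^{19t}$. For all $t\ge0$ there are encodings $C_t:\Sigma^t\to Z_t$ and decoders $D_t^0,D_t^1:Z_t\to\Sigma^t\cup\{\bot\}$ such that

(a) $C_t(y)$ is an initial segment of $C_{t+1}(ye)$ for each letter $e$;

(b) $D_t^0(C_t(y))=D_t^1(C_t(y))=y$;

(c) if $z,z'\in Z_n$ differ in one bit, then at most one of the decoders $D_t^r$ with $t\le n$ gives different results on their initial segments.

*Proof:* Say that a decoder *cuts* an edge of a cube if it gives different results on the initial segments of its ends. An edge of $Z_t$ is *spent* if a decoder with index smaller than $t$ cuts it. Let $d_t$ be the shortest-path distance in $Z_t$ when spent edges have length 0 and all others length 1. Identify a word with its encoding. We maintain the invariant
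$$\sum_{y'\ne y}2^{-d_t(y,y')}\le\frac1{32}\qquad\text{for every }y\in\Sigma^t.\tag{2}$$
It is vacuous for $t=0$. Suppose it holds for $t$, so that distinct words have distance at least 5.

*The decoders.* For $r=0,1$, put $D_t^r(z)=y$ if $d_t(z,y)\le r$, and $D_t^r(z)=\bot$ if there is no such word. The ends of an edge cut by $D_t^r$ have distances $r$ and $r+1$ from the nearest word. Hence that edge is not spent, and the other decoder does not cut it. This gives (b) and (c).

*The loss of distance.* Let $d^+$ be the distance after the newly cut edges have also been given length 0. Fix a word $y$. Let $g(y')$ be the minimum of
$$\sum_{l<k}\big(d_t(y_l,y_{l+1})-4\big)$$
over all sequences $y=y_0,\dots,y_k=y'$ of words with distinct neighbours, so that $g(y)=0$. Define
$$G(z)=\min_{y'}\big[g(y')+\max(0,\,d_t(z,y')-2)\big].$$
Along any edge, $G$ changes by at most that edge's old length.

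Moreover, $G(z)=g(y'')$ whenever $d_t(z,y'')\le2$. Indeed, the term for $y''$ equals $g(y'')$, and any other term is at least $g(y')+d_t(y',y'')-4\ge g(y'')$. So $G$ is constant along the newly cut edges, and consequently $d^+(y,y')\ge g(y')$. Summing over all sequences and using (2) gives
$$\sum_{y'\ne y}2^{-d^+(y,y')}\le\sum_{k\ge1}\Big(\frac{16}{32}\Big)^k=1.\tag{3}$$

*The recovery of distance.* Give a pair of distinct words $ye,y'e'\in\Sigma^{t+1}$ the weight $2^{-d^+(y,y')}$. By (3), the weights at any word sum to at most $3+4=7$.

Assign each word a label in $\{0,1\}^{19}$ so as to minimize the sum, over all pairs, of the weight times $2^{-h}$, where $h$ is the Hamming distance of the labels. No word can improve on its own label. So the sum of the terms involving that word is at most its average over all possible labels for the word. This is at most
$$7\,(3/4)^{19}<1/32.$$
Let $C_{t+1}(ye)$ be $C_t(y)$ followed by the label of $ye$. The distance $d_{t+1}$ is $d^+$ on the old bits plus Hamming distance on the new ones. Thus (2) holds for $t+1$. ∎

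Given Boolean functions $f_t(x_1,\dots,x_{t-1})$, the *space of the $f_t$ with noise $\varepsilon$* is the one in which each $t$ is an $\varepsilon$-copy of $f_t$.

**Theorem 8:**

(a) Every space with $n$ variables has a strict conservative refinement with $20n$ new variables.

(b) For some space with $n$ variables, every strict conservative refinement has at least $\lfloor(n-1)/2\rfloor$ new variables.

*Proof:* (a) Immediately before each $t$, insert a coin $\sigma_t$ and then a group $L_t$ of 19 variables. Let $e_t$ be the letter $(x_{t-1},\sigma_t)$, with $x_0=0$.

If $D_{t-1}^1(L_1,\dots,L_{t-1})$ is a word $y$, the members of $L_t$ are $\varepsilon$-copies of the last 19 bits of $C_t(ye_t)$. If it is $\bot$, they are $\varepsilon$-copies of 0. Read the report $Y_t$ off $D_t^0(L_1,\dots,L_t)$. When no copy errs, all reports are correct. So Theorem 6, with a single block, yields a conservative refinement.

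Regard each old variable as a group by itself. The children of $t-1$ and of $\sigma_t$ lie in $L_t$. Each decoder is used by just one group. By Theorem 7(c), therefore, the children of a code variable in any given world also lie in one group. Groups are intervals without internal links. So no child of a variable is an ancestor of another of its children.

(b) Take $f_t=x_{t-1}\oplus x_{t-2}$, with missing arguments 0 and noise $0.1$. Suppose no new variable lies between $t-2$ and $t$. Then the distribution of the new variables before $t$ does not depend on the settings of $t-2$ and $t-1$.

Each of the three old links among $t-2$, $t-1$, $t$ has strength $0.8$. By (1) for singletons, it is present in the refinement with $\mu_x$-probability at least $0.8$. So some world contains all three and is not strict. Apply this to $t=3,5,7,\dots$. ∎

By S11 and Theorem 3, a refinement of linear size thus always reconciles the intuitions. It does so through redundancy. When no copy errs, the older parts of the code overdetermine what the later readers receive, and overdetermining facts need not be parents. Ideal circumstances exclude exactly this.

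## 5 Strictness with Ideal Circumstances

Even with ideal circumstances, Theorem 5 can be improved by a logarithmic factor.

**Theorem 9:** Every space with $n$ variables has a strict and ideal conservative refinement with at most $(\frac12+o(1))n^2/\log n$ new variables.

*Proof:* Use blocks of length $b=\lfloor\log n-\log\log n\rfloor$, the last possibly shorter. At the start of a block beginning with $s+1$, insert a set $W$ consisting of $\varepsilon$-copies of $1,\dots,s$ and the coins $\sigma_t$ of the block. Before each $t$ in the block, insert private $\varepsilon$-copies of $s+1,\dots,t-1$. Theorem 6 supplies conservative probabilities $q_t(W,a)$, where $a$ is the string of values of the private copies.

Choose $\gamma>0$ with $\gamma<q_t<1-\gamma$ throughout. For each $t$ and each possible string $a$, insert before $t$ a *table entry* that depends on $W$ alone and takes the value 1 with probability
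$$\frac{q_t(W,a)-\gamma}{1-2\gamma}.$$
Now let $t$ instead be a $\gamma$-copy of the entry named by its private copies. Under $\mu_x$, and given the previously inserted variables, the new $q_t$ are independent and have the former $q_t$ as their expectations. So (1) is preserved.

Apply Theorem 4 to every entry, with $R=W$. Apply it also to every old variable, with $R$ consisting of its entries and private copies. The links are now the same in all worlds.

A copy has one parent. The parents of an old variable have no other child. The parents of an entry are coins and copies in $W$, and all ancestors of these copies precede $W$. In no case is one parent an ancestor of another. So the refinement is strict.

The sets $W$ contain at most $n^2/(2b)+n/2$ copies in all. The remaining new variables number $O(2^b)$ per block, hence $O(n^2/\log^2n)$ in total. ∎

This is optimal, including the constant. Put $b=\lceil\log n\rceil$ and $B=\lfloor n/(b+1)\rfloor$. For $r=1,\dots,B-1$, let $s=r(b+1)$ and $t=s+b+1$. Call $x_1,\dots,x_s$ the *data* for $t$, and call the values of $S=\{s+1,\dots,t-1\}$ its *address*.

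Read the address as a binary number $a$ with least significant digit $x_{t-1}$, and put $f_t=x_{1+(a\bmod s)}$. For all other $t\ge2$ put $f_t=x_{t-1}$, and let $f_1=0$. Write $H$ for binary entropy.⁵

**Theorem 10:** Let $\varepsilon+\delta<1/2$. Every strict and ideal $\delta$-accurate refinement of the space of these $f_t$ with noise $\varepsilon$ has at least
$$\big(1-H(\varepsilon+\delta)\big)\,\frac{(b+1)B(B-1)}2$$
new variables.

*Proof:* By Theorem 1(b), the links form one fixed graph. Each $f_t$ with $t\ge2$ depends on $x_{t-1}$. By accuracy, so does $E_xq_t$. Hence $t-1$ is an ancestor of $t$.

Fix $s$, $S$, $t$ as above. Let $N$ be the set of new ancestors of $t$ that are not ancestors of $s$. The sets $N$ for different $r$ are disjoint. Split $N$ into the set $K$ of descendants of members of $S$ and the remainder $M$.

By (F), no parent of a member of $K\cup\{t\}$ is $s$ or an ancestor of $s$. So all these parents lie in $K\cup M\cup S$. It follows that $E_x(q_t\mid M)$ depends only on the values of $M$ and on the address. The distribution of $M$ under $\mu_x$, on the other hand, depends only on the data.

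Choose the data uniformly. For each $k\le s$ there is an address selecting $x_k$. Given $M$, guess that $x_k=1$ with the probability $E_x(q_t\mid M)$ belonging to this address. The guess is wrong with probability at most $\varepsilon+\delta$. By independence of the data and Fano's inequality, the mutual informations satisfy
$$|N|\ge|M|\ge I(x_{\le s};M)\ge\sum_{k\le s}I(x_k;M)\ge s\big(1-H(\varepsilon+\delta)\big).$$
Sum over $r$. ∎

With $\delta=0$ and $\varepsilon=1/n$, Theorems 9 and 10 give the asymptotic formula announced in the introduction. For any fixed $\varepsilon$ and $\delta$ with $\varepsilon+\delta<1/2$, the order of growth is the same.

Nor is the expense due to bypasses in the original space. Apply Theorem 8 to the space of Theorem 10. The result has $21n$ variables and is strict. Its conservative refinements are also conservative refinements of the original. So making it ideal while keeping it strict still costs on the order of $n^2/\log n$ variables.

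## 6 Well-Behaved Worlds

One may object that Theorem 10 asks too much. Spohn introduces ideal circumstances into S12 precisely in order to speak of one world at a time. Perhaps a small refinement could at least make a good share of the worlds strict and ideal.

The preceding proof does not answer this objection. Different worlds may now use different variables for each task, and each may consult just the few facts it needs. A harder space and a different argument are required.⁶

**Theorem 11:** For all sufficiently large $n$ there is a space with $n$ variables that has the following property. Take any $0$-accurate refinement, in particular any conservative one, with at most $n^2/(50\log n)$ new variables. Choose $x$ uniformly and draw a world from $\mu_x$. Then the probability that this world is both strict and ideal is at most $2^{-n/13}$.

*Proof:* Put
$$b=\lceil3\log n\rceil+2,\qquad B=\Big\lfloor\frac{n}{2(b+1)}\Big\rfloor,\qquad k=\Big\lfloor\frac n4\Big\rfloor .$$
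Divide the last $B(b+1)$ old variables into $B$ blocks of the form $S\cup\{t\}$, where $S=\{s+1,\dots,t-1\}$ has $b$ members. Note that $s\ge n/2$. For each block, call $d=x_{\le s}$ its data and $a=x_S$ its address. Since $Bk/2\sim n^2/(48\log n)$, the refinements in question have at most $Bk/2$ new variables.

*The space.* Take noise $4^{-n}$, let $f_1=0$, and let
$$f_t(x)=x_{t-1}\oplus g_t(x_1,\dots,x_{t-2})\qquad(t\ge2).$$
The functions $g_t$ are chosen as follows.

A *memory* is a string in $\{0,1,*\}^{n^2}$, and a *pattern* is a partial such string. Two patterns are *compatible* if they agree wherever both are defined. A *dictionary* assigns to each address a list of at most $3^k$ pairwise incompatible patterns, each labelled with a bit. A memory *answers* an address if it extends a pattern on that address's list, and its answer is the label. There are at most $2^L$ dictionaries, where
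$$L=(2n^2+2)\,2^b\,3^k\le2^{0.4n}$$
for large $n$.

For a given block and dictionary, call $d$ *exceptional* if some memory answers at least $4n^2$ addresses and all its answers agree with $f_t(d,\cdot)$.

Choose the $g_t$ uniformly at random. The values of $f_t(d,\cdot)$ at $4n^2$ addresses include $2n^2$ independent fair bits. So $d$ is exceptional with probability at most $3^{n^2}2^{-2n^2}\le2^{-n-2}$. These events are independent for different $d$. The probability of $L$ or more exceptional data is therefore at most $2^{nL}2^{-(n+2)L}=2^{-2L}$. As $B\,2^L\,2^{-2L}<1$, we may fix the $g_t$ so that

(4) each block has fewer than $L$ exceptional data for every dictionary.

*Fixing the chances.* Let a refinement be given. Take independent uniform numbers $U_v\in[0,1]$ for all its variables, and put $\varphi_v(\omega)=1$ if $U_v<q_v(\omega)$ and $\varphi_v(\omega)=0$ otherwise. Let $\omega(x)$ be the world in which the old variables are set to $x$ and each new $v$ takes the value $\varphi_v$. It has distribution $\mu_x$.

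By accuracy, $\varphi_t(\omega(x))\ne f_t(x)$ with probability $4^{-n}$. There are fewer than $2^n$ pairs $(t,x_{<t})$. So, except with probability $2^{-n}$,
$$\varphi_t(\omega(x))=f_t(x)\quad\text{for all }t\text{ and }x.\tag{5}$$
Fix numbers $U_v$ satisfying (5), and call $x$ *good* if $\omega(x)$ is strict and ideal. We must bound the proportion of good $x$. The basic observation is this:

(6) Let $x$ be good, let $t$ be old, and let $S$ be any set of old variables before $t$. Suppose $x'$ agrees with $x$ on all other old variables before $t$. If $v\le t$ is not a descendant of a member of $S$ in $\omega(x)$, then $v$ has the same parents and the same $\varphi_v$ in $\omega(x')$ as in $\omega(x)$.

This follows by induction on $v$. Its parents in $\omega(x)$ are neither members of $S$ nor descendants of them. The old parents keep their values by assumption, and the new ones by induction. So Theorem 1(a) applies.

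Take $S=\{t-1\}$ in (6). Since reversing $x_{t-1}$ always changes $f_t$, (5) shows that $t-1$ is an ancestor of $t$ in $\omega(x)$ for every good $x$.

*Memories and patterns.* Fix a block. For good $x$, define a memory $m(x)$ as follows. A new variable receives $*$ if it comes after $t$ or is a descendant of a member of $S$ in $\omega(x)$. Otherwise it receives its value in $\omega(x)$. Pad the string with stars to length $n^2$. Applying (6) in both directions shows that good worlds with the same data have the same memory.

Let $N(x)$ be the smallest set of new variables that contains the new parents of $t$ and the new parents of each of its own starred members, parents being taken in $\omega(x)$. Call $t$ and the starred members of $N(x)$ the *working* variables for $x$. Each of them is a descendant of a member of $S$, which is in turn a descendant of $s$. Hence (F) yields two facts:

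(7) Every old parent of a working variable lies in $S$.

(8) The members of $N(x)$ are ancestors of $t$ but not of $s$. So, for a given good $x$, the sets $N(x)$ of different blocks are disjoint.

Let $\pi(x)$ be the restriction of $m(x)$ to $N(x)$, labelled with $f_t(x)$. These patterns have two properties.

First, *if good $x$ and $x'$ have the same address and compatible patterns, then their patterns and labels are equal.* Go in temporal order through the variables $v$ that are working for both. By (7), a common parent of $v$ lies in $S$ or in $N(x)\cap N(x')$. In the first case it has the same value in both worlds. In the second case it is either unstarred in both patterns, with the same value, or working for both, and then it has the same value by induction. By Theorem 1(a), $v$ has the same parents and the same $\varphi_v$ in both worlds. Tracing parents back from $t$ now gives $N(x)=N(x')$, and (5) gives equality of the labels.

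Second, *if $x$ and $x'$ are good and $m(x')$ extends $\pi(x)$, then $f_t(d',a)=f_t(x)$*, where $d'$ is the data of $x'$ and $a$ the address of $x$. Let $x''$ begin with $(d',a)$; it need not be good. By (6), applied to $x'$, the unstarred members of $N(x)$ have in $\omega(x'')$ the values shown in $m(x')$. These are their values in $\omega(x)$. By (7), Theorem 1(a), and induction, every working variable $v$ for $x$ has the same $\varphi_v$ in $\omega(x'')$ as in $\omega(x)$. For $v=t$, (5) gives the assertion.

*The count.* Call the block *cheap* for a good $x$ if $|N(x)|\le k$. For each address, list the distinct patterns $\pi(x)$ of the good $x$ with that address for which the block is cheap. By the first property they are pairwise incompatible. Each is extended by a fraction at least $3^{-k}$ of all memories, so there are at most $3^k$ of them. The lists thus form a dictionary.

Suppose that, for some $d$, there are $4n^2$ addresses $a$ such that $(d,a)$ begins a good $x$ for which the block is cheap. The common memory of these $x$ answers all those addresses. By the second property, every answer it gives agrees with $f_t(d,\cdot)$. So $d$ is exceptional.

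Now choose $x$ uniformly. By (4), the probability that some block has exceptional data is at most $BL\,2^{-n/2}\le B\,2^{-n/10}$.

Let $F_r$ be the event that the data $d$ of block $r$ are not exceptional and that $(d,a)$ begins a good world for which this block is cheap. This event is determined by $(d,a)$. Given $d$, which determines the earlier such events, its probability is at most $4n^2/2^b\le1/n$. So the probability that at least $B/2$ of the $F_r$ occur is at most
$$2^Bn^{-B/2}=2^{-n/12+o(n)}.$$

If $x$ is good, then by (8) at least $B/2$ blocks are cheap, since there are at most $Bk/2$ new variables. Allowing also for the failure of (5), the probability of a strict and ideal world is at most
$$2^{-n}+B\,2^{-n/10}+2^{-n/12+o(n)}\le2^{-n/13}.\qquad∎$$

For these spaces, then, $n^2/\log n$ marks a threshold. Below one constant multiple of it, well-behaved worlds are exponentially rare. Above another, Theorem 9 makes all worlds well-behaved. Rarity here refers to random settings of the old variables. I make no such claim about the distribution that results when they are left alone.

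## 7 Single Chains

The last hypothesis is of a different kind. It may be unattainable at any price.

**Theorem 12:** Suppose an old world $x$ contains two different chains with the same ends. Let $c_1,\dots,c_e$ be the strengths of the links occurring in them. If the space has a single-track $\delta$-accurate refinement, of whatever size, then
$$\sum_{r=1}^e(1-c_r)\ge1-2e\delta.$$

*Proof:* Use the random numbers $U_v$ of the previous proof. Consider one of the links, from $k$ to $l$, with strength $c$. Put $\omega=\omega(x)$ and $\omega'=\omega(x^k)$. By accuracy, $q_l(\omega)\ne q_l(\omega')$ with probability at least $c-2\delta$.

Let $\Delta$ be the set of variables on which $\omega$ and $\omega'$ differ. It consists of $k$ and some later new variables. Let $Q$ be the set of worlds agreeing with $\omega$ outside $\Delta$. I claim that, whenever $q_v(\omega)\ne q_v(\omega')$, every world of $Q$ contains a chain from $k$ to $v$ whose members other than $v$ lie in $\Delta$.

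By induction, this holds for all members of $\Delta-\{k\}$ before $v$. So two parents of $v$ in $\Delta$, in any world of $Q$, would give two chains from $k$ to $v$. By Theorem 2, $q_v$ therefore depends within $Q$ on exactly one member of $\Delta$. This member is a parent of $v$ throughout $Q$, which proves the claim.

If the asserted inequality fails, then $\sum_r(1-c_r+2\delta)<1$. Hence, for some choice of the $U_v$, all $e$ old links are represented in the one world $\omega(x)$ by chains without old intermediate members. Joining these chains gives two chains with the same ends. They are different because their old members are. ∎

For example, let variable 1 be a coin, variable 2 a $0.1$-copy of $x_1$, and variable 3 a $0.1$-copy of $x_1\wedge x_2$. In the world $(1,1,1)$ all three links have strength $0.8$. So no single-track refinement is $\delta$-accurate for any $\delta<1/15$. Likewise, Spohn's serenade, with its two musicians, has no single-track conservative refinement once its four links are all stronger than $3/4$.

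The three hypotheses thus stand in quite different relations to the choice of a frame. Single chains are a real restriction, which conservative redescription cannot always meet. Strictness can always be had at linear cost, and by S11 and Theorem 3 it is enough to reconcile the intuitions. Ideal circumstances can be added to it, but in the worst case only at nearly quadratic cost. I have not determined the best constants in Theorems 8 and 11.

## Notes

1. This variation is studied as context-specific independence by Boutilier et al. (1996). It defeats S13 as stated. Let variables 1, 2, 3 be coins, let 4 be a $0.1$-copy of $x_1\wedge x_2\wedge x_3$, and let 5 be a $0.1$-copy of $x_4\wedge\neg x_2\wedge\neg x_3$. If $x_2=x_3=1$, variable 5 has no links; otherwise variable 1 has none. So they are causally unconnected in every world. Yet 4 is correlated with both, and the independent partition asserted by S13 does not exist. None of my proofs uses S13.

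2. Other sufficient conditions for transitivity within a fixed frame are given by Eells and Sober (1983) and Jiang et al. (2014) and, for deterministic models, by Halpern (2016). Holding fixed the variables off a route is the idea behind Hitchcock's (2001) active routes.

3. Conservativeness is an instance of the exact transformations of Rubenstein et al. (2017). Hofer-Szabó et al. (1999) extend probability spaces in order to supply common causes, and Väänänen et al. (2026) refine causal mechanisms in order to identify effects. I know of no earlier bounds on the size of the refinements considered here.

4. Online encodings of this form are the tree codes of Schulman (1996). The additional requirement here is (c), which concerns all strings, including those far from any codeword. The choice of labels by minimizing a total cost is the device of Lovász (1966).

5. Adding up the information needed by disjoint groups of variables, with an addressing function as the hard case, follows the method of Nechiporuk (1966). The entropy estimate is the classical bound for random access codes; see Ambainis et al. (2002). A related restriction on circuits is synchronicity (Harper 1977). Strict spaces, however, need not be layered, and their variables may depend in any way on any number of parents.

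6. The counting of dictionaries adapts the counting arguments for bit-probe data structures; see Miltersen (1993).
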